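\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\a{\mathbf a}
\def\r{\mathbf r}
\def\w{\mathbf w}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\A{\mathbf A}
\def\G{\mathbf G}
\def\Q{\mathcal Q}
\def\Qs{{\mathcal Q^\star}}
\def\Card{\mathrm{Card}}

\title{A Short Proof of the Coherence and Decay\\ Recovery Conditions for OMP/OLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herzet, Dr\'emeau and Soussen proved that orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) identify the support of a $k$-sparse vector when the mutual coherence is below $1/k$ and the coefficients decay at an explicit rate. They also proved that both requirements are tight. We give a short, self-contained proof of the whole theorem, with the same constants. It rests on one estimate of least-squares coefficients, which follows from the triangle inequality. Applied to the current support, the estimate settles OMP. Applied again with one more atom, it settles OLS. Its case of equality gives the converse. No projected dictionary or inverse Gram matrix is needed. The guarantees for partial recovery and for noisy data follow in a few more lines.
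\end{abstract}

\section{Introduction}

Orthogonal matching pursuit (OMP) \cite{Pati} and orthogonal least squares (OLS) \cite{Chen} approximate a data vector by choosing dictionary atoms one at a time, with a least-squares fit after each choice. OMP takes the atom most correlated with the residual. OLS takes the atom that most improves the fit. As in \cite{HDS}, ``Oxx'' stands for either algorithm.

The classical guarantee is uniform in the amplitudes. If the mutual coherence satisfies $\mu<1/(2k-1)$, every $k$-sparse vector is recovered in $k$ steps by OMP \cite{Tropp} and by OLS \cite{SGIH}, and this bound is sharp \cite{CWX}. Herzet, Dr\'emeau and Soussen \cite[Th.~2]{HDS} showed that decay of the amplitudes allows any $\mu<1/k$, and they found the tight condition on consecutive amplitudes. Their proof works with the atoms projected orthogonally to the current support, which must also be renormalized for OLS. Sufficiency takes four lemmas, the first of which imports two lemmas on projected dictionaries from \cite{HSIG}. Tightness takes two more: one computes the projected Gram matrix of an equiangular dictionary, and the other follows the algorithm on it.

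More direct arguments exist for OMP alone. Wang and Shim \cite{WS} obtained the uniform bound by viewing the residual as a sparse combination of the original atoms. Coherence bounds on the coefficients of a projection are used by Livshitz \cite{Livshitz}, among others. The closest work is the revised report of Studer \cite[Lemma~6 and Th.~12]{Studer}. It derives, from an elementary $\ell_1/\ell_\infty$ inequality, a criterion for one correct OMP step that is equivalent to the noiseless case of \cite[Lemma~4]{HDS}. Our treatment of OMP starts from the same inequality and reaches the same criterion, and we claim no novelty for it. Studer's results cover neither OLS nor the converse.

Our contribution is to show that these two remaining parts require no further estimate. By a standard regression identity, the improvement that OLS maximizes is the product of two numbers: the correlation used by OMP, and the coefficient that the candidate atom receives in the enlarged fit. A single lemma controls both numbers, and it compares a true atom with a wrong one at the same threshold in both cases. On the equiangular dictionary the computation is exact, and it reduces both algorithms to choosing the coefficient farthest from an explicit scalar. We have not seen this route in the literature. From \cite{HDS} we keep the monotonicity argument that links the one-step criterion to the decay condition. We also keep its extremal examples, whose Gram matrix goes back to \cite{CWX}.

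Section~\ref{sec:results} states the results and Section~\ref{sec:details} proves them. No result from the references is used in the proofs.

\section{Context and Main Results}\label{sec:results}

Let $\A\in\mathbb R^{m\times n}$ have unit-norm columns $\a_i$ and mutual coherence $\mu=\max_{i\ne j}|\langle\a_i,\a_j\rangle|$. Given data $\y$ and an index set $\Q$, let $\r^\Q$ be the residual of the orthogonal projection of $\y$ onto $\mathrm{span}\{\a_i:i\in\Q\}$. Starting from $\Q=\emptyset$, each iteration adds to $\Q$ an index $i\notin\Q$ that maximizes $|\langle\a_i,\r^\Q\rangle|$ (OMP) or minimizes $\|\r^{\Q\cup\{i\}}\|_2$ (OLS).

Oxx \emph{recovers} a set $\Qs$ of size $k$ in $k$ steps if its first $k$ choices lie in $\Qs$, however ties are broken. Accordingly, as in \cite{HDS,HSIG}, a wrong atom that ties for the optimum counts as selected.

Except in Theorem~\ref{th:noise}, we take $\y=\A\x$, where $\x$ has support $\Qs$. Unless stated otherwise, the atoms are numbered so that
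\begin{equation}\label{eq:order}
\Qs=\{1,\dots,k\},\qquad |x_1|\ge\dots\ge|x_k|>0 .
\end{equation}
If $n=k$, we set $x_{k+1}=0$.

\subsection{$k$-step Recovery without Noise}

The theorem we set out to prove is the following.

\begin{theorem}[{\cite[Th.~2]{HDS}}]\label{th:main}
Oxx recovers $\Qs$ in $k$ steps whenever $\mu<1/k$ and
\begin{equation}\label{eq:decay}
|x_i|>\frac{2\mu(k-i)}{1-i\mu}\,|x_{i+1}|,\qquad i=1,\dots,k-1 .
\end{equation}
Neither requirement can be relaxed:
\begin{itemize}
\item[(a)] For some dictionary with $\mu=1/k$, Oxx selects a wrong atom within $k$ iterations for every $\x$ with support $\Qs$.
\item[(b)] For each $j\in\{1,\dots,k-1\}$, there are a dictionary with $\mu<1/k$ and a vector $\x$ such that \eqref{eq:decay} holds for $i\ne j$, its two sides are equal for $i=j$, and Oxx selects a wrong atom at iteration $j$.
\end{itemize}
\end{theorem}

The three statements below are by-products and play no role in the proof of Theorem~\ref{th:main}. The first says that a coefficient only interferes with those exceeding half its size. Write $u_+=\max(u,0)$ and
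\[
D=\max_{1\le j\le k}\ \sum_{i=j+1}^k\Bigl(\frac{2|x_i|}{|x_j|}-1\Bigr)_+ .
\]

\begin{theorem}\label{th:profile}
If $\mu<1/(k+D)$, then Oxx recovers $\Qs$ in $k$ steps.
\end{theorem}

We have $D<k-1$ unless all the amplitudes are equal. Hence the bound $1/(2k-1)$ can be improved for every non-flat vector, which is \cite[Th.~1]{HDS}. For the amplitudes $1,1,\frac12,\frac14,\dots$, Theorem~\ref{th:profile} asks for $\mu<1/(k+1)$, whereas \eqref{eq:decay} asks for $\mu<1/(2k-1)$.

\subsection{Partial Recovery and Termination}

\begin{theorem}[{\cite[Th.~3]{HDS}}]\label{th:partial}
Suppose that the first $g_0<k$ choices of Oxx lie in $\Qs$. Number the remaining elements of $\Qs$ as $1,\dots,k-g_0$ by nonincreasing amplitude, and let $1\le p\le r\le k-g_0$.
\begin{itemize}
\item[(a)] If $\mu<\frac1k$ and $|x_i|>\frac{2\mu(k-g_0-i)}{1-(g_0+i)\mu}|x_{i+1}|$ for all $i\le p$, then Oxx makes no wrong choice until $1,\dots,p$ have all been selected.
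\item[(b)] If $\frac1k\le\mu<\frac1{g_0+r}$ and $|x_i|>\frac{2\mu(k-g_0-r)}{1-(g_0+r)\mu}|x_{i+1}|$ for all $i\le p$, then Oxx makes no wrong choice until $1,\dots,p$ have all been selected or $g_0+r$ iterations have been completed.
\end{itemize}
\end{theorem}

\subsection{Noisy Data and Compressible Vectors}

Now let $\y=\A\x+\w$ with $\|\w\|_2\le\epsilon$. We keep \eqref{eq:order} but allow nonzero entries outside $\Qs$. Put $\eta=\epsilon+\sum_{i>k}|x_i|$ and
\[
\gamma_k=\frac{1-(k-2)\mu}{(1+\mu)(1-k\mu)}\ \text{ for OMP},\qquad
\gamma_k=\frac{\sqrt{(1-(k-2)\mu)(1-(k-1)\mu)}}{\sqrt{1+\mu}\,(1-k\mu)}\ \text{ for OLS}.
\]

\begin{theorem}[{\cite[Th.~5]{HDS}}]\label{th:noise}
Oxx recovers $\Qs$ in $k$ steps whenever $\mu<1/k$ and
\[
|x_i|>\frac{2\mu(k-i)}{1-i\mu}\,|x_{i+1}|+2\gamma_k\eta,\qquad i=1,\dots,k .
\]
\end{theorem}

\section{Technical Details}\label{sec:details}

Section~\ref{sec:oxx} rewrites the selection rules, Section~\ref{sec:lemmas} proves two lemmas, and Section~\ref{sec:proofs} deduces the theorems.

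We write $N=1/\mu$, so that $\mu(N+1)=1+\mu$. The sufficiency proofs use $\mu$ only as an upper bound on the inner products. If the coherence is zero, we may therefore replace it by a positive number small enough to preserve the strict hypotheses.

\subsection{OMP and OLS}\label{sec:oxx}

Fix $\Q$ and let $c_i=\langle\a_i,\r^\Q\rangle$. Oxx selects an index $i\notin\Q$ with the largest \emph{score}
\[
s_i=\begin{cases}
|c_i| & \text{for OMP},\\
\bigl(\|\r^\Q\|_2^2-\|\r^{\Q\cup\{i\}}\|_2^2\bigr)^{1/2} & \text{for OLS}.
\end{cases}
\]
Subtract from $\x$ the coefficients of a least-squares fit of $\y=\A\x$ on the atoms in $\Q$ (any fit, if there are several). This gives a vector $\z^\Q$ with
\begin{equation}\label{eq:z}
\r^\Q=\A\z^\Q,\qquad z^\Q_i=x_i\ \ (i\notin\Q),\qquad c_i=0\ \ (i\in\Q).
\end{equation}
For $i\notin\Q$, let $\theta_i=x_i-z_i^{\Q\cup\{i\}}$ be the coefficient of $\a_i$ in the fit on $\Q\cup\{i\}$. The difference $\r^\Q-\r^{\Q\cup\{i\}}$ equals $\theta_i\a_i$ plus a combination of atoms in $\Q$. Its inner product with $\r^\Q$ is thus $c_i\theta_i$, and its inner product with $\r^{\Q\cup\{i\}}$ is zero. Adding the two gives the regression identity
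\begin{equation}\label{eq:product}
s_i^2=c_i\,\theta_i\qquad\text{for OLS}.
\end{equation}

\subsection{Two Lemmas}\label{sec:lemmas}

For $\Card(\Q)=g<N+1$, define the threshold
\[
t_\Q=\frac{1}{N+1-g}\sum_{i\notin\Q}|x_i| .
\]

\begin{lemma}\label{lem:fit}
Let $\Card(\Q)=g<N+1$, and let $j,l\notin\Q$ with $x_l=0$. Then
\begin{equation}\label{eq:c}
|c_j|\ge(1+\mu)(|x_j|-t_\Q),\qquad |c_l|\le(1+\mu)\,t_\Q .
\end{equation}
Moreover, for every $\Q$ with $\Card(\Q)<N+1$,
\begin{equation}\label{eq:fit}
|z_i^\Q|\le t_\Q\qquad\text{for all }i\in\Q .
\end{equation}
\end{lemma}

\emph{Proof:} Let $\z=\z^\Q$ and $u=\|\z\|_1/(N+1)$. For every $i$, the triangle inequality gives
\[
|c_i-z_i|\le\mu(\|\z\|_1-|z_i|)=(1+\mu)u-\mu|z_i| .
\]
Hence $|c_i|\ge(1+\mu)(|z_i|-u)$, and $|c_i|\le(1+\mu)u$ when $z_i=0$. In view of \eqref{eq:z}, this proves \eqref{eq:c} and \eqref{eq:fit} with $u$ in place of $t_\Q$. In particular,
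\[
(N+1)u=\|\z\|_1\le gu+\sum_{i\notin\Q}|x_i| ,
\]
so $u\le t_\Q$. \hfill$\square$

\medskip
For $g<N$, put $\lambda=(N+1-g)/(N-g)$. Let $\kappa=1+\mu$ for OMP and $\kappa=\sqrt{(1+\mu)\lambda}$ for OLS.

\begin{lemma}\label{lem:score}
Let $\Card(\Q)=g<N$, and let $j,l\notin\Q$ with $x_l=0$. Then
\[
s_j\ge\kappa\,(|x_j|-t_\Q),\qquad s_l\le\kappa\,t_\Q .
\]
In particular, $s_j>s_l$ whenever $|x_j|>2t_\Q$.
\end{lemma}

\emph{Proof:} For OMP this is \eqref{eq:c}. For OLS, apply \eqref{eq:fit} to $\Q\cup\{i\}$:
\[
|x_i-\theta_i|\le t_{\Q\cup\{i\}}=\lambda t_\Q-(\lambda-1)|x_i| .
\]
Taking $i=j$ and $i=l$ gives
\[
|\theta_j|\ge\lambda(|x_j|-t_\Q),\qquad|\theta_l|\le\lambda t_\Q .
\]
Multiply these bounds by those in \eqref{eq:c} and use \eqref{eq:product}. (If $|x_j|<t_\Q$, the bound on $s_j$ is trivial.) \hfill$\square$

\subsection{Proofs of the Theorems}\label{sec:proofs}

The factor in \eqref{eq:decay} is $f(i)$, where
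\[
f(u)=\frac{2(k-u)}{N-u}=2-\frac{2(N-k)}{N-u},\qquad u<N .
\]
If $N>k$, then $f$ is strictly decreasing and smaller than $2$. If $N\le k$, it is nondecreasing.

\medskip
\subsubsection{Proof of the direct part of Theorem~\ref{th:main}}
Suppose that Oxx has selected $\Q\subsetneq\Qs$ in $g$ iterations, and let $j$ be the smallest index not in $\Q$. Then $j\le g+1\le k<N$. The other $k-g-1$ unselected nonzero coefficients have amplitude at most $|x_{j+1}|$, so
\begin{align}
(N+1-g)(|x_j|-2t_\Q)&\ge(N-1-g)|x_j|-2(k-1-g)|x_{j+1}|\nonumber\\
&=(N-1-g)\bigl(|x_j|-f(g+1)|x_{j+1}|\bigr).\label{eq:margin}
\end{align}
Since $f(g+1)\le f(j)$, this is positive by \eqref{eq:decay}, or by $f(k)=0$ if $j=k$. By Lemma~\ref{lem:score}, atom $j$ scores strictly higher than every atom outside $\Qs$. The next choice therefore lies in $\Qs$, and induction on $g$ finishes the proof. \hfill$\square$

\medskip
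\subsubsection{Proof of the converse part of Theorem~\ref{th:main}}
Let $n=k+1$ and $0<\mu\le1/k$. The matrix $\G=(1+\mu)\mathbf I-\mu\mathbf 1\mathbf 1^T$ is positive semidefinite, because $\mu(\mathbf 1^T\z)^2\le\mu(k+1)\|\z\|_2^2\le(1+\mu)\|\z\|_2^2$. So $\A=\G^{1/2}$ has unit columns with pairwise inner products $-\mu$.

For this dictionary the computations of Section~\ref{sec:lemmas} are exact. Let $\Card(\Q)=g\le k$ and $\tau_\Q=\sum_i z_i^\Q/(N+1)$. Then
\[
c_i=(\G\z^\Q)_i=(1+\mu)(z_i^\Q-\tau_\Q).
\]
By \eqref{eq:z}, $z_i^\Q=\tau_\Q$ for $i\in\Q$, and summing the entries of $\z^\Q$ gives
\[
\tau_\Q=\frac1{N+1-g}\sum_{i\notin\Q}x_i .
\]
For $g<k$ and $i\notin\Q$, we thus have $c_i=(1+\mu)(x_i-\tau_\Q)$ and $\theta_i=x_i-\tau_{\Q\cup\{i\}}=\lambda(x_i-\tau_\Q)$. Hence
\[
s_i=\kappa\,|x_i-\tau_\Q| .
\]
In words, \emph{Oxx selects the remaining coefficient farthest from $\tau_\Q$}. The wrong atom competes with the value $x_{k+1}=0$.

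(a) Take $N=k$. If the first $k-1$ choices are correct, then $\Q=\Qs\setminus\{i\}$ for some $i$, and $\tau_\Q=x_i/2$. The two remaining values, $x_i$ and $0$, are equally far from $\tau_\Q$. The wrong atom therefore attains the optimum.

(b) Take $N=2k-j>k$, so that $f(j)=1$, and let
\[
(x_1,\dots,x_k)=(2^{j-1},\dots,4,2,\underbrace{1,\dots,1}_{k-j+1}).
\]
The ratio $x_i/x_{i+1}$ is $2>f(i)$ for $i<j$, is $1=f(j)$ for $i=j$, and is $1>f(i)$ for $j<i<k$, as required.

Suppose that $\Q=\{1,\dots,g\}$ with $g+1<j$. Here $\tau_\Q=t_\Q$, so \eqref{eq:margin}, applied to the first unselected index $g+1$, gives $x_{g+1}>2\tau_\Q$. All other remaining values lie in $[0,x_{g+1})$, so $x_{g+1}$ is strictly the farthest from $\tau_\Q$. Oxx therefore selects $1,\dots,j-1$ in turn. At iteration $j$,
\[
\tau_\Q=\frac{k-j+1}{2k-2j+2}=\frac12 ,
\]
and every remaining value is $1$ or $0$. Again the wrong atom attains the optimum. This completes the proof of Theorem~\ref{th:main}. \hfill$\square$

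\medskip
\subsubsection{Proofs of the by-products}
In each proof, $\Q\subsetneq\Qs$ is the set selected after $g$ iterations and $j$ is the smallest index in $\Qs\setminus\Q$. It suffices to show that $s_j>s_l$ for all $l\notin\Qs$.

\medskip
\emph{Proof of Theorem~\ref{th:profile}:} We have
\[
\sum_{i\in\Qs\setminus\Q}\frac{2|x_i|}{|x_j|}\le 2+(k-g-1)+D<N+1-g .
\]
Thus $|x_j|>2t_\Q$, and Lemma~\ref{lem:score} applies. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{th:partial}:} Before the stated stopping point, $j\le p$ and $g_0+j\le g+1$. In case (a), $g+1\le k<N$ and $f(g+1)\le f(g_0+j)$. In case (b), $g+1\le g_0+r<N$ and $f(g+1)\le f(g_0+r)$. In both cases \eqref{eq:margin} is positive by hypothesis, and Lemma~\ref{lem:score} applies. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{th:noise}:} The data lie within distance $\eta$ of $\y_0=\sum_{i\le k}x_i\a_i$. For fixed $\Q$, each score is a $1$-Lipschitz function of the data. This is clear for OMP. For OLS, the score is the norm of the projection of the data onto the orthogonal complement of $\mathrm{span}\{\a_q:q\in\Q\}$ in $\mathrm{span}\{\a_q:q\in\Q\cup\{i\}\}$. Put $v=N-1-g\ge N-k$. Applying Lemma~\ref{lem:score} and \eqref{eq:margin} to $\y_0$, and using $f(g+1)\le f(j)$, we find that the scores for $\y$ satisfy
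\[
s_j-s_l\ge\frac{\kappa v}{v+2}\bigl(|x_j|-f(j)|x_{j+1}|\bigr)-2\eta .
\]
The prefactor is $(1+\mu)v/(v+2)$ for OMP and $\sqrt{1+\mu}\,v/\sqrt{(v+1)(v+2)}$ for OLS. Each expression increases with $v$ and equals $1/\gamma_k$ at $v=N-k$. The hypothesis then gives $s_j>s_l$. \hfill$\square$

\section{Conclusions}

The recovery theorem of \cite{HDS} is governed by the single threshold $t_\Q$. It bounds the error of each fitted coefficient, and any unselected coefficient above $2t_\Q$ rules out a wrong choice. OLS obeys the same criterion as OMP because both factors of its squared score do. For the equiangular dictionary and nonnegative coefficients, the scores are exactly proportional to the distances from $t_\Q$, which explains why the conditions are tight.

\end{document}
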